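\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}
\title{Inverse Mean-Field Optimal Stopping under Single Crossing: Unique Implementation by Feedback Transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A manager who sees only when agents leave a large population wants their stopping times to follow a prescribed law in \emph{every} equilibrium. We solve this inverse problem for a scalar private diffusion with atomless marginals and bounded running payoffs satisfying a uniform single-crossing condition. The coupling in the payoffs is Lipschitz, of any size and sign. An explicit transfer, Lipschitz in the past exit counts, makes any given law on $(0,\infty]$ the law of the unique mean-field equilibrium. With $N$ agents, every open-loop $O(1/N)$-Nash equilibrium, correlated or not, reproduces this law at the sharp rate $N^{-1/2}$. The same rate is reached without any knowledge of the model, by paying the difference of two running Kolmogorov--Smirnov statistics. For additive noise and a finite horizon, the mean-field uniqueness extends to coupling in the drift. Examples show that transfers depending on time alone do not suffice, and that single crossing cannot be dropped.
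\end{abstract}

\section{Introduction}

Mean-field games (MFG) with optimal stopping describe large populations whose members decide when to sell, close or withdraw (e.g., \cite{Nutz}, \cite{CDL}, \cite{BDT}). Huang and Xie \cite{HX} studied two such games with relative performance criteria and raised the \emph{inverse} problem, in which a manager $\mathcal A_0$ sets the exit fee so that the stopping times acquire a desired distribution. They used a constant fee to tune a one-parameter family of inverse Gaussian laws, and closed by proposing time-dependent transfers for general payoffs.

For a single agent the question is well understood. Every law on $(0,\infty]$ is the law of a Brownian first-passage time (\cite{An}, \cite{EJ}), and such times solve distribution-constrained stopping problems (\cite{BEES}, \cite{DZ}). Kruse and Strack \cite{KS} showed that, under single crossing, a transfer depending on time alone implements any c\`adl\`ag upper threshold with summable downward jumps.

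Freezing the mean-field term at its target value turns such a transfer into one for which the target is \emph{an} equilibrium. The manager needs more than this, because the same transfer may also support a run. The uniqueness results for stopping MFG that we know of assume Lasry--Lions monotonicity, weak coupling or an explicit model (\cite{Nutz}, \cite{BDT}, \cite{PT}, \cite{CDD}, \cite{DDFX}). The recent subsidy design of \cite{DPTT} concerns a market in which entry discourages entry. Without uniqueness, even the link to the $N$-agent game is delicate \cite{NST}.

We let the transfer respond to past exits. Let $F^*$ be the target distribution function and $F(u)$ the fraction of agents who have left by time $u$. An agent who leaves at time $s$ receives a posted amount plus $\lambda B(s;F)$, where
\begin{equation}\label{B}
B(s;F)=\sup_{u<s}\big(F(u)-F^*(u)\big)^+-\sup_{u<s}\big(F(u)-F^*(u)\big)^-
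\end{equation}
and $B(0;F)=0$. Our results are of three kinds. The first two concern a scalar state, single crossing and Lipschitz coupling, with bounded payoffs or an integrability condition on the target.

(i) For a finite gain $\lambda$, the target is the unique mean-field equilibrium, however strong the coupling is (Theorem \ref{T1}). With additive noise and a finite horizon, the coupling may also enter the drift (Theorem \ref{T2}).

(ii) All open-loop $O(1/N)$-Nash equilibria of the $N$-agent game, including coarse correlated ones, lie within $O(N^{-1/2})$ of the target (Theorem \ref{T3}). Such equilibria exist and the rate is sharp (Proposition \ref{P1}). The transfer $\sqrt N B$, which involves only $F^*$, gives the exit law at the same rate, even under common shocks to the payoffs (Corollary \ref{C1}).

(iii) For every target other than a point mass, there is a game in our class in which each bounded posted transfer supporting the target also supports an approximate run (Proposition \ref{P2}). Without single crossing, regular feedback rules can fail as well (Proposition \ref{P3}).

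The difficulty is that the coupling acts through private states, so the manager cannot simply refund the externality. We show that any departure from the target splits into a part that no agent likes, whatever the others do, and a part bounded by the observable quantity $\sup|F-F^*|$. The term \eqref{B} penalizes the second part quadratically, although it looks only at the past.

Several ideas are borrowed. The posted amount is the reflection formula of \cite{KS}, rewritten so that the threshold needs no regularity. The bound by $\sup|F-F^*|$ and the time reversal in Section III are close to \cite{EJ}. Removing unwanted equilibria by reacting to aggregate behavior is a classical idea in economics (\cite{DD}, \cite{Sa}, \cite{OP}). A multiplier plus a quadratic penalty is the augmented Lagrangian of \cite{He}, and running maxima are used as in the pathwise Doob inequalities of \cite{ABPST}.

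Section II formulates two inverse problems. Section III solves their consistency conditions. Section IV analyzes the $\epsilon$-Nash equilibria. Section V gives the two negative results, and Section VI concludes.

\section{Formulation}

There are $N$ agents $\mathcal A_1,\dots,\mathcal A_N$. A space $(\Omega,\mathcal F,\{\mathcal F_t\},\Pb)$ satisfying the usual conditions carries an $N$-dimensional $\{\mathcal F_t\}$-Brownian motion $(W_1,\dots,W_N)$ and i.i.d.\ $\mathcal F_0$-measurable pairs $(x_i(0),U_i)$. Each $U_i$ is uniform on $(0,1)$ and independent of $x_i(0)$. The filtration may contain further randomness. We write $\mathcal S$ for its $[0,\infty]$-valued stopping times, and $\mathcal S^i$ for those of the filtration generated by $(x_i(0),U_i,W_i)$. The index $i$ is dropped for a representative agent.

For a function $e$ on $[0,\infty)$ and $u\le\infty$, set $\|e\|_u=\sup_{s<u}|e(s)|$. Let $V(g)$ be the total variation of $g$. If $\nu,\nu'$ are laws on $[0,\infty]$ with distribution functions $F,F'$, then
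\begin{equation}\label{var}
\Big|\int g\,d(\nu-\nu')\Big|\le V(g)\,\|F-F'\|_\infty ,
\end{equation}
because the level sets of a monotone function are half-lines. If $g$ is constant on $(t,\infty]$, the supremum on the right can be restricted to $[0,t]$.

\subsection{One standard inverse problem}

The private states follow
\[
dx_i(t)=\alpha(t,x_i(t))dt+\sigma(t,x_i(t))dW_i(t),
\]
where $\alpha,\sigma$ are Borel, and are Lipschitz and of linear growth in the state, uniformly in $t$. Let $X^i_{u,t}(y)$ be the solution started from $y$ at time $u$. By \cite[Theorem 4.5.1]{Ku}, it has a jointly continuous version in which each $X_{u,t}$ is an increasing homeomorphism of $\mathbb R$ and $X_{u,t}\circ X_{s,u}=X_{s,t}$. We set $X_{u,t}(\pm\infty)=\pm\infty$.

\begin{definition}
A \emph{threshold} is an upper semicontinuous function $b:(0,\infty)\to[-\infty,\infty]$ such that $\tau_b=\inf\{t>0:x(t)\le b(t)\}$ is a.s.\ positive. The law of $\tau_b$ is a \emph{threshold law}.
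\end{definition}

Positivity of $\tau_b$ forces $\limsup_{t\downarrow0}b(t)\le x(0)$ a.s. The convention $b(0)=\operatorname{ess\,inf}x(0)$ therefore makes $b$ upper semicontinuous on $[0,\infty)$, and we can define
\begin{equation}\label{R}
R_{s,t}=\max_{s\le u\le t}X_{u,t}(b(u)).
\end{equation}
This is the state started on the threshold at time $s$ and reflected there.

The next fact is known (\cite{An}, \cite{EJ}, \cite{KlS}). We recall the argument of \cite{An} and \cite{EJ} in the form that we need.

\begin{lemma}\label{L0}
If $x(t)$ has no atoms for each $t>0$, then every law $\mu$ on $(0,\infty]$ is a threshold law.
\end{lemma}

\begin{IEEEproof}
Let $F$ be the distribution function of $\mu$, and let $\mu_n$ be $\mu$ rounded up to the grid $2^{-n}\mathbb N$. Since there are no atoms, we can choose $b_n$ recursively on the grid, and $b_n=-\infty$ elsewhere, so that $\tau_n=\tau_{b_n}$ has law $\mu_n$. Along a subsequence, the closed hypographs of $b_n$ converge in the Hausdorff metric of $[0,\infty]\times[-\infty,\infty]$. Over $(0,\infty)$ the limit is the hypograph of an upper semicontinuous $b$.

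Put $\tau^\circ=\inf\{t>0:x(t)<b(t)\}$. If $\tau^\circ<t$, then $\tau_n<t$ for large $n$. If $\tau_b>t>\delta>0$, then $\tau_n\notin[\delta,t]$ for large $n$. Applying Fatou's lemma and letting $\delta\downarrow0$, we get $\Pb(\tau^\circ<t)\le F(t)\le\Pb(\tau_b\le t)$ at continuity points of $F$.

It remains to see that $\tau_b=\tau^\circ$ a.s. For rationals $0<s<t$, let $G=\max_{s\le u\le t}X_{s,u}^{-1}(b(u))$. On $[s,t]$ the path meets $\{x\le b\}$ exactly when $x(s)\le G$, and meets $\{x<b\}$ exactly when $x(s)<G$. These events agree a.s., because $x(s)$ is atomless and independent of $G$.
\end{IEEEproof}

We fix a target threshold law $\mu$, with distribution function $F^*$ and threshold $b$, and write $\tau_i^*$ for the corresponding stopping time of $\mathcal A_i$.

\subsection{Inverse problem with coupling in the payoff (I)}

Let $(A,\varrho)$ be a standard Borel probability space of performance criteria, and let $\gamma>0$. Put $\rho=\gamma e^{-\gamma t}dt\otimes\varrho(da)$ and $\mathcal H=L^2(\rho)$, with norm $\|\cdot\|$. The \emph{performance} of $\mathcal A_i$ when it stops at $s$ is the element of $\mathcal H$ given by
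\[
Y_i(s)(t,a)=1_{\{t<s\}}\phi(t,a,x_i(t))+M_i(s,a),
\]
where $M_i(s,a)=y_0(a)+\int_0^s\psi(u,a,x_i(u))dW_i(u)$ and $\phi,\psi,y_0$ are Borel. The martingale $M_i$ serves only to include terminal rewards.

A \emph{transfer rule} $\Pi(s;F)$ is the present value paid to an agent who stops at $s\in[0,\infty]$ when the exit distribution is $F$. A fee is a negative transfer. The payoff functional is
\begin{equation}\label{J}
\mathcal J_i(\tau_i,\tau_{-i})=\E\Big\{\big\langle\Theta(z^N),Y_i(\tau_i)\big\rangle+\Pi(\tau_i;F_N)\Big\},
\end{equation}
where $z^N=\frac1N\sum_jY_j(\tau_j)$ and $F_N(t)=\frac1N\sum_j1_{\{\tau_j\le t\}}$. Thus the population average determines the weights with which each agent values its own performance. We often omit the arguments $(t,a)$, and assume the following.

\textbf{(H1)} The function $\phi(t,a,\cdot)$ is nondecreasing and right-continuous, and is extended to $\pm\infty$ by its limits. For $y<y'$ and every $t$, the set $\{a:\phi(t,a,y)<\phi(t,a,y')\}$ has positive measure. We fix a Borel set $A_0\subset A$, possibly empty, on which $\phi$ does not depend on the state.

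\textbf{(H2)} For every $(t,a)$, we have $\E M(\infty,a)^2\le1$ and $\E H^2\le1$, where
\[
H=\max\big\{|\phi(x(t))|,\,|\phi(b(t))|,\,|\phi(R_{0,t})|\big\}.
\]

\textbf{(H3)} The map $\Theta:\mathcal H\to\mathcal H$ is $L$-Lipschitz, and $\Theta(z)(t,a)\ge c>0$ for all $z$ and a.e.\ $(t,a)$ with $a\notin A_0$.

Conditions (H1) and (H3) express \emph{uniform single crossing}: a higher state makes staying more attractive, whatever the population does. No relation between $L$ and $c$ is assumed. Any finite bound in (H2) can be scaled to $1$. In particular, \emph{if $\phi$ is bounded and $M=0$, then (H2) holds for every target.}

\begin{remark}
Take $A=[-\infty,\infty)$, $A_0=\{-\infty\}$, $M=0$ and $\phi=1_{\{y\ge a\}}$, and let $\varrho$ have an atom at $-\infty$ and a density $g>0$ on $\mathbb R$. Then $z^N$ records the whole distribution of the remaining agents at each time. A running payoff $\gamma e^{-\gamma t}f(t,x,z)$ corresponds to $\Theta=\partial_xf/g$ off $A_0$, and to $\Theta=f(t,-\infty,z)/\varrho(A_0)$ on $A_0$.
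\end{remark}

\begin{remark}
The two games of \cite{HX} have a geometric Brownian state and a single criterion. There $\Theta(z)$ is the constant function $\theta+(1-\theta)/(l_1+l_2\langle1,z\rangle^+)$, which satisfies (H3) when $\theta,l_1>0$. Their resource problem is covered for every target when the profit function is bounded and strictly increasing. Their selling problem is covered for bounded selling thresholds when $\beta>\alpha+\sigma^2/2$. To see this, take $\gamma$ small, use the state $-x_i$, and expand $e^{-\beta s}x_i(s)$ by It\^o's formula. In both games, (H3) also allows weights that increase with the average.
\end{remark}

In the limiting game, an agent facing $(z,F)$ maximizes
\[
J(\tau;z,F)=\langle\Theta(z),\E Y(\tau)\rangle+\E\,\Pi(\tau;F).
\]

\begin{definition}
A time $\tau\in\mathcal S$ is an \emph{$\epsilon$-mean-field equilibrium} ($\epsilon$-MFE) if it is $\epsilon$-optimal for $J(\cdot\,;z,F)$ over $\mathcal S$ under the consistency condition $z=\E Y(\tau)$, $F(t)=\Pb(\tau\le t)$. For $\epsilon=0$ it is an MFE.
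\end{definition}

\textbf{Problem (I)} Find a transfer rule, using only exits before the current time, under which $\tau^*$ is the only MFE and all $N$-agent equilibria are close to it.

\subsection{Inverse problem with coupling in the dynamics (II)}

Here the horizon $T$ is finite and all stopping times take values in $[0,T]$. For sub-probability measures on $\mathbb R$, put $|m-m'|=\sup_y|m([y,\infty))-m'([y,\infty))|$. Given a Borel flow $m=(m_t)$ of such measures, the state solves
\[
dx^m(t)=\alpha(t,x^m(t),m_t)dt+dW(t),\qquad x^m(0)=x_0\in\mathbb R,
\]
and the agent maximizes $\E\{\int_0^\tau f(t,x^m(t),m_t)dt+\Pi(\tau;F)\}$. A maximizer $\tau$ is an MFE if $F$ is its distribution function and $m_t=\Pb(\tau>t,\,x^m(t)\in\cdot\,)$.

\textbf{(H4)} The functions $\alpha,f$ are bounded and Borel, $\alpha$ is $L$-Lipschitz in $(y,m)$ with $L>0$, and $f$ is continuous and strictly increasing in $y$. The difference $g=f(t,\cdot,m)-f(t,\cdot,m')$ satisfies $\sup|g|+V(g)\le L|m-m'|$.

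\textbf{Problem (II)} Given a law $\mu$ on $(0,T]$, find a transfer rule, using only past exits, under which there is exactly one MFE and its law is $\mu$.

\section{Consistency condition of the inverse problems}

\subsection{Construction of the transfer}

Define $q(s)\in\mathcal H$ by
\[
q(s)(t,a)=1_{\{s\le t\}}\,\E\,\phi(t,a,R_{s,t}).
\]
Given $\hat\theta\in\mathcal H$, which is the manager's estimate of the weights, and a gain $\lambda>0$, our rule is
\begin{equation}\label{Pi}
\Pi(s;F)=\langle\hat\theta,q(s)\rangle+\lambda B(s;F).
\end{equation}
It depends on $F$ only through its values on $[0,s)$, and is $2\lambda$-Lipschitz in $F$ for the supremum norm.

As a function of $s$, $q(s)(t,a)$ is nonincreasing on $[0,t]$, lies in $[-1,1]$, and vanishes after $t$. Its variation is at most $3$, so \eqref{var} gives
\begin{equation}\label{q}
\Big\|\int q\,d(\nu-\nu')\Big\|\le3\|F-F'\|_\infty .
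\end{equation}

The posted part of \eqref{Pi} pays a departing agent, on average, as if its state were replaced by the reflected one. Accordingly, set
\[
Z(s,t)=x(t)\ \text{ if }t<s,\qquad Z(s,t)=R_{s,t}\ \text{ if }t\ge s .
\]
Since $b(t)\le R_{s,t}\le R_{0,t}$, we have $|\phi(Z(s,t))|\le H$.

\begin{lemma}\label{L1}
Almost surely, for all $s\in[0,\infty]$ and $t>0$,
\[
Z(s,t)\le Z(\tau^*,t)=x(t)\vee R_{0,t}.
\]
The inequality is strict if $0<s\le t<\tau^*$. If $x(0)$ is deterministic, equality holds at $s=0$.
\end{lemma}

\begin{IEEEproof}
Clearly $Z(s,t)\le x(t)\vee R_{0,t}$. For $u<\tau^*$ and $u\le t$ we have $b(u)\le x(u)$, hence $X_{u,t}(b(u))\le x(t)$. Both inequalities are strict when $u>0$. This proves the first two claims for $t<\tau^*$.

If $t\ge\tau^*$, upper semicontinuity gives $x(\tau^*)\le b(\tau^*)$, so $x(t)\le R_{\tau^*,t}$. The terms of $R_{0,t}$ with $u<\tau^*$ are at most $x(t)$. Therefore $R_{\tau^*,t}=x(t)\vee R_{0,t}$.

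Finally, if $b(0)=x(0)$, then $R_{0,t}\ge x(t)$.
\end{IEEEproof}

\begin{lemma}\label{L2}
Assume (H1) and (H2). For arbitrary $\tau_1,\dots,\tau_N\in\mathcal S$ and each $(t,a)$,
\[
Y_i(\tau_i)+q(\tau_i)=y_0+\phi(Z_i(\tau_i,t))+\zeta_i,
\]
where $\E\zeta_i=0$ and $\E\big(\frac1N\sum_i\zeta_i\big)^2\le4/N$.
\end{lemma}

\begin{IEEEproof}
The identity holds with $\zeta_i=(M_i(\tau_i)-y_0)-\eta_i$, where
\[
\eta_i=1_{\{\tau_i\le t\}}\phi(R^i_{\tau_i,t})-q(\tau_i).
\]
The stochastic integrals $M_i(\tau_i)-y_0$ are centered and orthogonal, with second moments at most $1$. It suffices to prove the same for the $\eta_i$.

Let $\mathcal G^i_s=\mathcal F_s\vee\sigma(W_j:j\ne i)$. The shifted flow $\Xi_s=(X^i_{s+u,s+v})_{0\le u\le v}$ is independent of $\mathcal G^i_s$, and is continuous in $s$ for local uniform convergence. Approximate $\tau_i$ from above by dyadic stopping times. It follows that, on $\{\tau_i<\infty\}$, the conditional law of $\Xi_{\tau_i}$ given $\mathcal G^i_{\tau_i}$ is the law of $\Xi_s$ evaluated at $s=\tau_i$.

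By \eqref{R}, $R^i_{s,t}$ is an upper semicontinuous, hence Borel, function of $(s,\Xi_s)$. Thus $\E[\eta_i\,|\,\mathcal G^i_{\tau_i}]=0$ and $\E\eta_i^2\le\E H^2\le1$. For $j\ne i$, the variable $\eta_j1_{\{\tau_j\le\tau_i\}}$ is $\mathcal G^i_{\tau_i}$-measurable, so $\E[\eta_i\eta_j1_{\{\tau_j\le\tau_i\}}]=0$. Exchanging $i$ and $j$ handles the event $\{\tau_i<\tau_j\}$.
\end{IEEEproof}

The next lemma shows that the feedback part always favors the target law over the realized one.

\begin{lemma}\label{L3}
Let $\nu$ be any law on $[0,\infty]$, with distribution function $F$, and let $e=F-F^*$. For $0<u\le\infty$, the function $s\mapsto B(s\wedge u;F)$ has variation at most $2\|e\|_u$, and
\[
\int B(s\wedge u;F)\,(\mu-\nu)(ds)\ge\tfrac12\|e\|_u^2 .
\]
\end{lemma}

\begin{IEEEproof}
The first claim holds because both suprema in \eqref{B} are monotone in $s$. For $r>0$, let $T_r=\inf\{v:e(v)>r\}$. Then
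\[
\sup_{v<s\wedge u}e^+(v)=\int_0^\infty1_{\{T_r<u\}}1_{\{T_r<s\}}\,dr .
\]
When $T_r<\infty$, right-continuity gives $(\mu-\nu)((T_r,\infty])=e(T_r)\ge r$. The first supremum in \eqref{B} therefore contributes at least
\[
\int_0^\infty r\,1_{\{T_r<u\}}\,dr=\tfrac12\|e^+\|_u^2 .
\]
The same argument for $-e$ shows that the second term contributes at least $\frac12\|e^-\|_u^2$.
\end{IEEEproof}

\subsection{Consistency condition for Problem (I)}

Write $z^*=\E Y(\tau^*)$.

\begin{theorem}\label{T1}
Assume (H1)--(H3), and use the rule \eqref{Pi} with $\hat\theta=\Theta(z^*)$ and $\lambda>36(L+L^2/c)$. Then $\tau^*$ is an MFE, and every MFE equals $\tau^*$ a.s. Moreover, every $\epsilon$-MFE satisfies
\[
\|F-F^*\|_\infty\le2\sqrt{\epsilon/\lambda},\qquad\|z-z^*\|\le2\sqrt{\epsilon/c}+6\sqrt{\epsilon/\lambda}.
\]
\end{theorem}

\begin{IEEEproof}
Let $\tau\in\mathcal S$ have law $\nu$ and distribution function $F$. Put $z=\E Y(\tau)$, $e=F-F^*$ and $k=\int q\,d(\mu-\nu)$. By Lemma \ref{L2},
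\begin{equation}\label{split}
z^*-z=D-k,\qquad D=\E\big[\phi(Z(\tau^*,t))-\phi(Z(\tau,t))\big].
\end{equation}
Lemma \ref{L1} and (H2) give $0\le D\le2$, and $D=0$ for $a\in A_0$. Hence
\[
\langle\Theta(z'),D\rangle\ge c\int D\,d\rho\ge\frac c2\|D\|^2\qquad\text{for every }z'\in\mathcal H.
\]
Since $B(\cdot\,;F^*)=0$, we get $J(\tau^*;z^*,F^*)-J(\tau;z^*,F^*)=\langle\hat\theta,D\rangle\ge0$. Thus $\tau^*$ is an MFE.

Now let $\tau$ be an $\epsilon$-MFE and consider the deviation to $\tau^*$. By \eqref{q}, $\|k\|\le3\|e\|_\infty$. Using \eqref{split} and Lemma \ref{L3}, we obtain
\begin{align*}
\epsilon&\ge\langle\Theta(z),D\rangle-\langle\Theta(z)-\Theta(z^*),k\rangle+\lambda\int B(s;F)\,(\mu-\nu)(ds)\\
&\ge\frac c2\|D\|^2-3L\big(\|D\|+3\|e\|_\infty\big)\|e\|_\infty+\frac\lambda2\|e\|_\infty^2\\
&\ge\frac c4\|D\|^2+\Big(\frac\lambda2-9L-\frac{9L^2}c\Big)\|e\|_\infty^2\ \ge\ \frac c4\|D\|^2+\frac\lambda4\|e\|_\infty^2 .
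\end{align*}
Together with \eqref{split}, this gives both estimates.

If $\epsilon=0$, then $\nu=\mu$ and $D=0$. In particular $\tau>0$ a.s. By (H1), $Z(\tau,t)=Z(\tau^*,t)$ for a.e.\ $(t,\omega)$. The strict inequality in Lemma \ref{L1} then forces $\tau\ge\tau^*$ a.s. As the two times have the same law, they coincide.
\end{IEEEproof}

\subsection{Consistency condition for Problem (II)}

When the population moves the drift, an agent who deviates to the target threshold no longer obtains the law $\mu$. The resulting error is multiplied by $\lambda$, so a large gain alone cannot absorb it. The error builds up only gradually, however, and we exploit this by discounting the feedback.

\begin{theorem}\label{T2}
Assume (H4). There are $\kappa,\lambda>0$, depending only on $L$, $T$ and $\sup|f|$, with the following property. For every law $\mu$ on $(0,T]$ there is a function $\pi^*$ of bounded variation such that, under the rule
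\[
\Pi(s;F)=\pi^*(s)+\lambda\int_0^\infty B(s\wedge u;F)\,\kappa e^{-\kappa u}du,
\]
Problem (II) has an a.s.\ unique MFE, and its law is $\mu$.
\end{theorem}

\begin{IEEEproof}
Extend the drift by zero after $T$. Put $\ell_t(m,m')=(\int_0^{t\wedge T}|m_s-m'_s|^2ds)^{1/2}$. By Girsanov's theorem, $x^m(t)$ is atomless for $t>0$, and the laws of $x^m$ and $x^{m'}$ are equivalent. By Pinsker's inequality,
\begin{equation}\label{Pin}
|\Pb(x^m\in C)-\Pb(x^{m'}\in C)|\le\tfrac L2\,\ell_t(m,m')
\end{equation}
for every Borel set $C$ of paths on $[0,t]$.

\emph{Step 1: the target flow.} Let $\nu=p\delta_0+(1-p)\nu_+$, with $\nu_+$ a law on $(0,T]$. By Lemma \ref{L0}, there is a threshold for $x^m$ with law $\nu_+$. Let $\tau_\nu$ stop at $0$ if $U\le p$, and at this threshold otherwise. We call $\tau_\nu$ a threshold rule, and set $\Psi(m,\nu)_t=\Pb(\tau_\nu>t,\,x^m(t)\in\cdot\,)$.

By Lemma \ref{L1}, $s=\tau_\nu$ maximizes $Z(s,t)$. For bounded nondecreasing $g$ and any $\tau$, the proof of Lemma \ref{L2} gives
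\begin{equation}\label{id}
\E\big[1_{\{\tau>t\}}g(x^m(t))\big]+\E\,q_g(\tau)=\E\,g(Z(\tau,t)),
\end{equation}
where $q_g(s)=1_{\{s\le t\}}\E g(R_{s,t})$. So $\tau_\nu$ maximizes the left side of \eqref{id}.

For $g=1_{[y,\infty]}$, the function $q_g$ has variation at most $1$ and vanishes after $t$. Compare two threshold rules for $x^m$ in both directions and use \eqref{var}. This gives $|\Psi(m,\nu)_t-\Psi(m,\nu')_t|\le\sup_{s\le t}|F(s)-F'(s)|$. In particular, $\Psi$ does not depend on the choice of threshold.

Next, apply the rule defining $\Psi(m',\nu')$ to $x^m$. By \eqref{Pin}, its distribution function on $[0,t]$ and its survivor measure at $t$ each change by at most $\frac L2\ell_t(m,m')$. Hence
\begin{equation}\label{stab}
|\Psi(m,\nu)_t-\Psi(m',\nu')_t|\le\sup_{s\le t}|F(s)-F'(s)|+L\,\ell_t(m,m').
\end{equation}
The iterates $m^{n+1}=\Psi(m^n,\mu)$ therefore satisfy $|m_t^{n+1}-m_t^n|^2\le(L^2t)^n/n!$. They converge uniformly to a flow $m^*=\Psi(m^*,\mu)$. Let $b$ be a threshold for $x^{m^*}$ with law $\mu$, and $\tau^*$ its stopping time.

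\emph{Step 2: the posted part.} For any flow $m$, let $\tau^m$ be the passage time of $x^m$ at this fixed $b$, with law $\mu^m$. Define $R^m$ from $b$ and the flow of $x^m$ as in \eqref{R}, and put
\[
\pi^m(s)=\E\int_s^Tf(t,R^m_{s,t},m_t)\,dt,\qquad\pi^*=\pi^{m^*}.
\]
By \eqref{id}, $\tau^m$ is optimal against $m$ under the posted transfer $\pi^m$. In particular, $\tau^*$ is an MFE under $\Pi$.

Write $\ell_t=\ell_t(m,m^*)$. Below, the constants $C_j$ depend only on $L$, $T$ and $\sup|f|$. We claim that
\begin{equation}\label{TV}
V(\pi^m-\pi^*)\le C_1\ell_T .
\end{equation}
With $q^m_{t,y}(s)=1_{\{s\le t\}}\Pb(R^m_{s,t}\ge y)$, we have
\[
\pi^m(s)=\int_0^T\Big[f(t,-\infty,m_t)1_{\{s\le t\}}+\int_{\mathbb R}q^m_{t,y}(s)\,f(t,dy,m_t)\Big]dt .
\]
This shows that $\pi^m$ has bounded variation. Moreover, $q^m_{t,y}(s)=\Pb(\Lambda\ge s)$, where $\Lambda$ is the last $u\in[0,t]$ with $X_{u,t}^{-1}(y)\le b(u)$, and $\Lambda=-\infty$ if there is none.

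Now $\Lambda$ is a fixed functional of the backward path $\hat x(v)=X_{t-v,t}^{-1}(y)$. This path starts at $y$ and solves
\[
d\hat x(v)=-\alpha(t-v,\hat x(v),m_{t-v})dv+d\hat W(v),
\]
where $\hat W(v)=W(t-v)-W(t)$ is a Brownian motion. The bound \eqref{Pin} applies to it as well, so $V(q^m_{t,y}-q^{m^*}_{t,y})\le L\ell_t$. By (H4),
\[
V(\pi^m-\pi^*)\le\int_0^T\big(L|m_t-m_t^*|+2L\ell_t\sup|f|\big)dt,
\]
which proves \eqref{TV}.

\emph{Step 3: exit counts control the hidden flow.} Let $\tau$ be an MFE with flow $m$ and law $\nu$, and let $e=F-F^*$. The threshold rule $\tau_\nu$ for $x^m$ earns the same expected transfer as $\tau$. Apply \eqref{id} with the threshold of $\tau_\nu$ and $g=f(t,\cdot,m_t)$, and integrate over $t$. Since $\tau$ is optimal and $g$ is strictly increasing,
\begin{equation}\label{eqZ}
Z(\tau,t)=Z(\tau_\nu,t)\quad\text{a.s., for a.e. }t\le T.
\end{equation}
Using \eqref{id} with indicator functions, we get $m_t=\Psi(m,\nu)_t$ for these $t$. By \eqref{stab}, $|m_t-m_t^*|\le\|e\|_t+L\ell_t$ for a.e.\ $t$. Gronwall's lemma gives
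\begin{equation}\label{Gr}
\ell_t^2\le C_2\int_0^t\|e\|_s^2\,ds,\qquad C_2=2e^{2L^2T}.
\end{equation}

\emph{Step 4: deviation to $\tau^m$.} The gain from this deviation is not positive, and $\tau^m$ is optimal under $\pi^m$. Therefore
\[
0\ge\int(\pi^*-\pi^m)\,d(\mu^m-\nu)+\lambda\int_0^\infty I_u\,\kappa e^{-\kappa u}du,
\]
where $I_u=\int B(s\wedge u;F)\,(\mu^m-\nu)(ds)$.

Note that $\|e\|_u=\|e\|_\infty$ for $u\ge T$. By \eqref{var}, \eqref{Pin}, \eqref{TV} and \eqref{Gr}, the first integral is at least $-C_3\|e\|_\infty^2$. Writing $\mu^m-\nu=(\mu-\nu)+(\mu^m-\mu)$ and using Lemma \ref{L3}, \eqref{var} and \eqref{Pin}, we find
\[
I_u\ge\tfrac12\|e\|_u^2-L\|e\|_u\ell_u\ge\tfrac14\|e\|_u^2-L^2\ell_u^2 .
\]
By \eqref{Gr} and Fubini's theorem,
\[
\int_0^\infty\ell_u^2\,\kappa e^{-\kappa u}du\le\frac{C_2}\kappa\int_0^\infty\|e\|_u^2\,\kappa e^{-\kappa u}du .
\]
With $\kappa=8L^2C_2$, these estimates yield $0\ge(\frac\lambda8e^{-\kappa T}-C_3)\|e\|_\infty^2$.

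Take $\lambda>8C_3e^{\kappa T}$. Then $\nu=\mu$, and \eqref{Gr} gives $m_t=m_t^*$ for a.e.\ $t$. We may thus take $\tau_\nu=\tau^*$ in \eqref{eqZ}, and $\tau=\tau^*$ follows as at the end of the proof of Theorem \ref{T1}.
\end{IEEEproof}

\section{Asymptotic analysis of $\epsilon$-Nash equilibria}

We return to Problem (I) with finitely many agents.

\begin{definition}\label{DN}
A profile $(\tau_1,\dots,\tau_N)\in\mathcal S^N$ is an \emph{$\epsilon$-Nash equilibrium} if $\mathcal J_i(\hat\tau_i,\tau_{-i})\le\mathcal J_i(\tau_i,\tau_{-i})+\epsilon$ for all $i$ and all $\hat\tau_i\in\mathcal S^i$.
\end{definition}

Here $\mathcal S^N$ is the Cartesian power of $\mathcal S$. The profile may use all information, while only decentralized deviations are tested. The definition therefore includes decentralized equilibria, full-information open-loop equilibria and coarse correlated equilibria, symmetric or not.

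In the next theorem and its corollary, $\Theta$ may depend measurably on $\omega$, provided that (H3) holds for each $\omega$ with the same constants. This allows common shocks that the manager does not see.

\begin{theorem}\label{T3}
Assume (H1)--(H3). Use the rule \eqref{Pi} with any deterministic $\hat\theta\in\mathcal H$ and $\lambda\ge\lambda_0:=c+288(L+2L^2/c)$. Suppose that $\delta^2:=\E\|\Theta(z^*)-\hat\theta\|^2<\infty$, and set
\[
\Gamma=\epsilon+\frac{72\,\delta^2}\lambda+\frac{9\lambda}N .
\]
Then every $\epsilon$-Nash equilibrium satisfies
\[
\E\|F_N-F^*\|_\infty^2\le\frac{8\Gamma}\lambda,\qquad\E\|z^N-z^*\|^2\le\frac{324\,\Gamma}c .
\]
\end{theorem}

\begin{IEEEproof}
Let $\nu_N$ and $\mu_N$ be the empirical laws of $(\tau_i)$ and $(\tau_i^*)$, and let $F_N^*$ be the distribution function of $\mu_N$. We use the notation
\begin{gather*}
e=F_N-F^*,\qquad e^*=F_N^*-F^*,\qquad\theta=\Theta(z^N),\\
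\bar Y=\frac1N\sum_iY_i(\tau_i^*),\qquad k=\int q\,d(\mu_N-\nu_N).
\end{gather*}
The inequality $\Pb(\|e^*\|_\infty>y)\le2\exp(-2Ny^2)$ of \cite{Ma} gives $\E\|e^*\|_\infty^2\le1/N$. By (H2), $\E\|Y_i(\tau)\|^2\le4$ for all $\tau\in\mathcal S$, so $\E\|\bar Y-z^*\|^2\le4/N$.

If $\mathcal A_i$ deviates to $\tau_i^*$, then $z^N$ moves by $(Y_i(\tau_i^*)-Y_i(\tau_i))/N$ and $F_N$ moves by at most $1/N$. Neglecting these two changes alters its expected payoff by at most $(8L+2\lambda)/N$. Averaging the equilibrium inequalities over $i$, we get
\begin{equation}\label{up}
\E G\le\epsilon+\frac{8L+2\lambda}N,
\end{equation}
where
\[
G=\langle\theta,\bar Y-z^N\rangle+\langle\hat\theta,k\rangle+\lambda I,\qquad I=\int B(s;F_N)\,(\mu_N-\nu_N)(ds).
\]

Apply Lemma \ref{L2} to both profiles. This gives $\bar Y-z^N=D+\xi-k$, where $\E\xi=0$, $\E\|\xi\|^2\le16/N$ and
\[
D=\frac1N\sum_i\big[\phi(Z_i(\tau_i^*,t))-\phi(Z_i(\tau_i,t))\big].
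\]
Consequently,
\begin{equation}\label{G}
\E G=\E\langle\theta,D\rangle+\E\langle\theta-\hat\theta,\xi-k\rangle+\lambda\,\E I .
\end{equation}
Put $d=(\E\|D\|^2)^{1/2}$, $r=(\E\|e\|_\infty^2)^{1/2}$ and $v=3r+9N^{-1/2}$. We bound the three terms of \eqref{G} in turn.

First, let $\bar H=\frac1N\sum_iH_i$. Lemma \ref{L1} gives $0\le D\le2\bar H\le2+2|\bar H-\E H|$. Multiplying by $D$ and applying Young's inequality, we get $D^2\le4D+4|\bar H-\E H|^2$. The $H_i$ are i.i.d.\ and $D$ vanishes on $A_0$, so
\[
\E\langle\theta,D\rangle\ge c\,\E\int D\,d\rho\ge\frac c4d^2-\frac cN .
\]

Second, \eqref{q} gives $\|k\|\le3\|e\|_\infty+3\|e^*\|_\infty$, so $(\E\|\xi-k\|^2)^{1/2}\le3r+7N^{-1/2}\le v$. It follows that
\begin{equation}\label{z}
\big(\E\|z^N-z^*\|^2\big)^{1/2}\le d+v .
\end{equation}
The second term of \eqref{G} is therefore at least $-(\delta+Ld+Lv)v$.

Third, Lemma \ref{L3} and \eqref{var} give
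\[
I\ge\tfrac12\|e\|_\infty^2-2\|e\|_\infty\|e^*\|_\infty\ge\tfrac14\|e\|_\infty^2-4\|e^*\|_\infty^2 .
\]

Combining these bounds with \eqref{up},
\[
\frac c4d^2+\frac\lambda4r^2\le\epsilon+\frac{8L+c+6\lambda}N+(\delta+Ld+Lv)v .
\]
Since $\lambda\ge\lambda_0$, Young's inequality bounds the last term by
\[
\frac{72\delta^2}\lambda+\frac c8d^2+\Big(\frac\lambda{288}+L+\frac{2L^2}c\Big)v^2\le\frac{72\delta^2}\lambda+\frac c8d^2+\frac\lambda{144}v^2 .
\]
As $v^2\le18r^2+162/N$ and $8L+c\le\lambda$, we conclude that $cd^2+\lambda r^2\le8\Gamma$. This contains the first estimate. For the second, \eqref{z} and $\lambda\ge c$ give
\[
\E\|z^N-z^*\|^2\le2d^2+36r^2+\frac{324}N\le\frac{36}c\Big(cd^2+\lambda r^2+\frac{9\lambda}N\Big)\le\frac{324\,\Gamma}c .
\]
\end{IEEEproof}

\begin{corollary}\label{C1}
Assume (H1)--(H3). The following bounds hold uniformly over the equilibria concerned.

(i) Let $\Theta$ be deterministic, $\hat\theta=\Theta(z^*)$ and $\lambda=\lambda_0$. In every $O(1/N)$-Nash equilibrium, $\E\|F_N-F^*\|_\infty^2$ and $\E\|z^N-z^*\|^2$ are $O(1/N)$.

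(ii) Let $\E\|\Theta(z^*)\|^2<\infty$ and $\Pi=\sqrt N\,B$. In every $O(N^{-1/2})$-Nash equilibrium,
\[
\E\|F_N-F^*\|_\infty^2=O(1/N),\qquad\E\|z^N-z^*\|^2=O(N^{-1/2}),
\]
and the payments satisfy $\E\sup_s|\Pi(s;F_N)|^2=O(1)$.
\end{corollary}

\begin{IEEEproof}
In (i) we have $\delta=0$. In (ii) take $\hat\theta=0$ and $\lambda=\sqrt N$ for $N\ge\lambda_0^2$, and use $|B(s;F_N)|\le\|F_N-F^*\|_\infty$.
\end{IEEEproof}

The rule in (ii) is the difference of the two one-sided Kolmogorov--Smirnov statistics of the exits observed so far. It involves neither the dynamics nor the payoffs.

We now show that such equilibria exist and that the rate is sharp. Put $h(s)=1-e^{-s}$. A \emph{grid} is a finite subset of $[0,\infty]$ containing $0$ and $\infty$, and $\lceil s\rceil$ denotes the first grid point in $[s,\infty]$.

\begin{definition}
A bounded rule $\Pi$, Borel in $s$, is \emph{regular} if $F\mapsto\Pi(\cdot\,;F)$ is continuous for the supremum norms and, for each $\eta>0$, there is a grid such that
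\[
h(\lceil s\rceil)-h(s)\le\eta,\qquad\Pi(s;F)\le\Pi(\lceil s\rceil;F)+\eta
\]
for all $s$ and all $F$ carried by the grid.
\end{definition}

By compactness, every rule that is jointly continuous in $s\in[0,\infty]$ and in $F$, for weak convergence on $[0,\infty]$, is regular.

\begin{proposition}\label{P1}
Assume (H1)--(H3) with $\Theta$ deterministic. The rule \eqref{Pi} is regular. Under it, for all $N$ and $\epsilon>0$, there is an $\epsilon$-Nash equilibrium with i.i.d.\ times $\tau_i\in\mathcal S^i$. Each such equilibrium satisfies, for all $t$,
\[
\E\|F_N-F^*\|_\infty^2\ge\frac1N\min\{F^*(t),1-F^*(t)\}^2 .
\]
\end{proposition}

\begin{IEEEproof}
For $0<s\le t$, upper semicontinuity gives $R_{s',t}\downarrow R_{s,t}$ as $s'\uparrow s$. By right-continuity of $\phi$ and dominated convergence, $\langle\hat\theta,q(\cdot)\rangle$ is left-continuous on $(0,\infty]$. It also has bounded variation. Hence there is a grid $(s_l)$ such that this function and $h$ oscillate by at most $\eta/2$ on each $(s_l,s_{l+1}]$, and $\mu((s_l,s_{l+1}))\le\eta/2$. If $F$ is carried by the grid, it is constant on $[s_l,s_{l+1})$. Then $B(\cdot\,;F)$ also oscillates by at most $\eta/2$ on $(s_l,s_{l+1}]$. Thus $\Pi$ is regular.

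Restrict all agents to this grid. A decentralized strategy is described by the probabilities $p_l=\Pb(\tau=s_l\,|\,x(0),W)$. Conversely, any adapted nonnegative family $(p_l)$ with sum $1$ is realized by means of $U$. These families form a convex, weakly compact subset of a product of $L^2$ spaces.

An agent's payoff is a finite sum of integrals of $L^1$ kernels against products $\prod_jp^j_{l_j}$ of independent bounded factors. Since product functions span a dense subspace of $L^1$, the payoff is jointly weakly continuous. It is affine in the agent's own family. The Kakutani--Fan--Glicksberg theorem gives a symmetric equilibrium of the restricted game.

Consider any deviation $\hat\tau_i\in\mathcal S^i$, and round it up to the grid. An agent's own exit does not enter its transfer, and the others stop on the grid, so the transfer falls by at most $\eta$. The path $s\mapsto Y_i(s)\in\mathcal H$ is continuous on $[0,\infty]$, with $\E\sup_s\|Y_i(s)\|^2<\infty$. By dominated convergence and (H3), the rest of \eqref{J} changes by $o(1)$ as $\eta\to0$, uniformly over all strategies. For small $\eta$ we thus have an $\epsilon$-Nash equilibrium.

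Finally, let $p=\Pb(\tau_i\le t)$ and $p^*=F^*(t)$. Independence gives
\[
N\,\E(F_N(t)-p^*)^2\ge p(1-p)+(p-p^*)^2=p(1-p^*)^2+(1-p)(p^*)^2,
\]
which proves the lower bound.
\end{IEEEproof}

So, unless $\mu$ is a point mass, the rate for the exit law cannot be improved in either part of Corollary \ref{C1}.

\section{Limits of the inverse problem}

\subsection{Transfers depending on time alone}

The following result shows that the posted transfers proposed in \cite{HX} cannot, in general, exclude runs.

\begin{proposition}\label{P2}
Let $\mu$ be a threshold law that is not a point mass. There are a game satisfying (H1)--(H3) and a number $\kappa>0$ with the following property. If a bounded Borel transfer $\Pi(s;F)=\pi(s)$ admits an MFE with law $\mu$, then for every $\epsilon>0$ it also admits an $\epsilon$-MFE with $\|F-F^*\|_\infty\ge\kappa$. If $\pi$ is upper semicontinuous on $[0,\infty]$, this holds with $\epsilon=0$.
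\end{proposition}

\begin{IEEEproof}
Let $v^*=\int h\,d\mu$. Choose $t_0$ and $v_1$ with $F^*(t_0)>0$ and $h(t_0)<v_1<v^*$, and put
\[
K=\frac{2+1/F^*(t_0)}{v_1-h(t_0)}.
\]
Let $\varphi:\mathbb R\to[0,1]$ be continuous and strictly increasing. Let $\chi$ be Lipschitz, with $\chi(v^*)=0$ and $\chi=K$ on $[0,v_1]$. Consider the running payoff $e^{-t}(\varphi(x(t))-\chi(v))$, where $v$ is the population mean of $h(\tau)$. It satisfies (H1)--(H3) with the two criteria $\varphi$ and $1$.

Write $P=\sup\pi$ and $P_0=\sup_{[0,t_0]}\pi$. An MFE with law $\mu$ does at least as well as each deterministic time, so
\[
P\le1+F^*(t_0)P_0+(1-F^*(t_0))P .
\]
That is, $P-P_0\le1/F^*(t_0)$.

Now let $\tau$ be $\epsilon$-optimal, with $\epsilon\le1$, when $\chi$ is frozen at $K$. Comparison with deterministic times in $[0,t_0]$ gives
\[
1-K\,\E h(\tau)+P\ge P_0-Kh(t_0)-1 .
\]
Hence $\E h(\tau)\le v_1$, so $\tau$ is an $\epsilon$-MFE. Moreover,
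\[
\|F-F^*\|_\infty\ge\int_0^\infty e^{-s}(F(s)-F^*(s))\,ds\ge v^*-v_1=:\kappa .
\]

If $\pi$ is upper semicontinuous, the bounded reward is upper semicontinuous in expectation along monotone sequences of stopping times. Such a reward has an optimal stopping time \cite{KQ}, so $\epsilon=0$ is allowed.
\end{IEEEproof}

\subsection{Failure without single crossing}

Let the state be constant in time, equal to $1$ or $2$ with probability $1/2$ each. Before transfers, an agent who stops at $s$ earns $\vartheta(u)\,x\,h(s)$, where
\[
u=\E\big[(x-\tfrac32)h(\tau)\big],\qquad\vartheta(u)=(-1)\vee(16u)\wedge1,
\]
and $\tau$ is the rule used by the population. The target is the threshold law $\mu=\frac12\delta_{\ln2}+\frac12\delta_\infty$. After scaling, this game has the form \eqref{J} and meets all of (H1)--(H3) except the positivity of $\Theta$.

\begin{proposition}\label{P3}
In this game, for every regular rule $\Pi$, even one that uses future exits, there is $\kappa>0$ such that for every $\epsilon>0$ some $\epsilon$-MFE satisfies $\|F-F^*\|_\infty\ge\kappa$.
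\end{proposition}

\begin{IEEEproof}
Suppose not. Then the distribution functions of $\epsilon$-MFE converge uniformly to $F^*$ as $\epsilon\to0$.

For each sign and each $\eta\in(0,1)$, replace $\vartheta$ by $\vartheta^\pm=\pm\max\{\eta,\pm\vartheta\}$. On a grid, a strategy reduces to one probability vector for each type. Kakutani's theorem and regularity therefore give an $\eta^2$-MFE $\tau^\pm$ of the modified game. Denote its statistics by $F^\pm$ and $u^\pm$.

Using $U$, an agent can keep the law $F^\pm$ and arrange its stopping time increasingly in $x$ (sign $+$) or decreasingly in $x$ (sign $-$). This leaves the expected transfer and $\E h$ unchanged. It gives $\E[(x-\frac32)h]$ the value $\pm g(F^\pm)$, where
\[
g(F)=\frac12\int_{1/2}^1h(F^{-1}(y))\,dy-\frac12\int_0^{1/2}h(F^{-1}(y))\,dy\ge0 .
\]
This deviation gains at most $\eta^2$, and $|\vartheta^\pm|\ge\eta$. Hence
\begin{equation}\label{u}
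\pm u^\pm\ge g(F^\pm)-\eta .
\end{equation}
It follows that $|\vartheta^\pm(u^\pm)-\vartheta(u^\pm)|\le17\eta$, so $\tau^\pm$ is a $35\eta$-MFE of the original game. As $\eta\to0$, we thus have $F^\pm\to F^*$ uniformly and $g(F^\pm)\to g(F^*)=1/8$. By \eqref{u}, $\vartheta^\pm(u^\pm)=\pm1$ for small $\eta$.

Now test $\tau^+$ against $\tau^+\vee\tau^-$, test $\tau^-$ against $\tau^+\wedge\tau^-$, and add the two inequalities. The transfers cancel up to $o(1)$, because $\Pi(\cdot\,;F^\pm)\to\Pi(\cdot\,;F^*)$ uniformly. What remains is
\[
2\,\E\big[x\,(h(\tau^-)-h(\tau^+))^+\big]\le o(1).
\]
Since also $\E h(\tau^+)-\E h(\tau^-)\to0$, we get $\E|h(\tau^+)-h(\tau^-)|\to0$, and hence $u^+-u^-\to0$. This contradicts \eqref{u}, which gives $\liminf(u^+-u^-)\ge1/4$.
\end{IEEEproof}

\section{Conclusion}

For a scalar atomless diffusion, bounded running payoffs and uniform single crossing, past exit counts are enough to make any law on $(0,\infty]$ the unique equilibrium outcome, whatever the size and sign of the Lipschitz coupling. The same rule controls all open-loop equilibria of the finite game at the sampling rate, and a model-free version attains that rate for the exit law.

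Two questions remain. Theorem \ref{T2} concerns only the limiting game, and we have no $N$-agent rate when the coupling enters the drift. Also, Definition \ref{DN} keeps the other agents' stopping times fixed during a deviation, so it does not cover closed-loop equilibria in which agents retaliate against an individual exit.

\end{document}
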